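# Distributed Multiplication of Tall Correlated Matrices: Unbounded Gains without Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two encoders observe $m\times l$ matrices $\mathbf A$ and $\mathbf B$ over a prime field. Up to a known signed permutation of the entries, the matrices disagree in an expected fraction at most $p\le 1/3$ of the positions. A receiver wants $\mathbf A^\intercal\mathbf B$, which need not be symmetric. We show that a sum rate of $O(\sqrt p\log(1/p))$ symbols per entry is achievable with vanishing error, provided that the matrices are very tall: $m\ge u^2l^{2ul}$ with $u=\lceil p^{-1/2}\rceil$. The constant is absolute. Thus the unbounded gain over Slepian–Wolf coding that Malak found for inner products extends to general products of tall matrices, uniformly in $l$. For uniform sources with entrywise noise, sufficiently tall matrices and sufficiently large fields, codes of blocklength one with error $\delta$ reach $8p+\delta$ symbols per entry. About $2p$ is necessary for such codes when the permutation is the identity. The main tool is an identity that expresses the product through a short linear sketch and three linear forms per entry.

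## I. Introduction

The two factors of a matrix product are often nearly the same. They may be two replicas of a table, or two snapshots of a slowly changing data set. When they are stored at separate sites, one would like the cost of multiplying them at a third site to be governed by their disagreement.

Malak [1] showed that this is possible for inner products. Her encoders append a short quadratic function to each source and apply the linear code of Körner and Marton [4]. For suitably correlated sources, the gain over Slepian–Wolf coding [3] is unbounded as the noise vanishes. The method extends to products that are known to be symmetric.

General products are harder. If $\mathbf B=\mathbf A+\mathbf Z$, the two Gram matrices and $\mathbf Z$ reveal $\mathbf A^\intercal\mathbf Z+\mathbf Z^\intercal\mathbf A$, but they do not separate the two terms. Each nonzero entry of $\mathbf Z$ multiplies a whole row of $\mathbf A$. At noise level $p$ with $pl\gg1$, almost every row is involved, and it may seem that the receiver has to learn a fixed fraction of the sources. We show that this is false for sufficiently tall matrices. Our contributions are the following.

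- For $p\le 1/3$ and $m\ge u^2l^{2ul}$, where $u=\lceil p^{-1/2}\rceil$, we achieve $O(\sqrt p\log(1/p))$ symbols per entry over every prime field (Proposition 1). The bound does not grow with $l$.
- We prove that, for tall matrices and given a short linear sketch, a corrupted entry needs only three linear forms of the source in place of $l$ (Proposition 2). We then deliver these forms although neither encoder knows the corrupted positions (Proposition 3).
- For tall uniform sources over sufficiently large fields, we determine the optimal sum rate of blocklength-one codes within a factor of about four, in the case $\mathbf B=\mathbf A+\mathbf Z$ (Proposition 4).
- We trade rate for height. For example, when $p=l^{-\delta}$, a height quasi-polynomial in $l$ suffices for a vanishing rate per entry (Proposition 5 and Corollary 2).

**Connections to the state of the art.** Ahlswede and Han [5] combined linear coding with random binning, and Krithivasan and Pradhan [8] applied group codes to embeddings of nonlinear functions. Embedding the rows of our sources in this way conveys a full row for every corrupted entry, at a cost of order $pl$ per entry. The square-matrix scheme of [1] spends at least one symbol per entry on uniform sources when $l\ge2$ (Corollary 1). The sequel [2] gives further schemes, including recursive and nested ones, together with converses. We know of no earlier bound for general products that tends to zero with $p$ uniformly in $l$.

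The closest algebraic work is the data structure of Alman and Vassilevska Williams [9] and its extension with Nogler [10]. It answers a query for one entry of a thin matrix product from precomputed values and a few new multiplications. In transposed form this is a splitting in the sense of Section II-B, with $\beta_2=0$, and we owe that form of decomposition to them. Their constructions work at much smaller heights than ours, but for an $l\times l$ output they need a number of linear forms per entry that is a power of $l$. We obtain a constant by allowing great height and by treating both factors as sparse arguments.

Our identity uses trilinear aggregation [11]. It was suggested by powers of the identities of Schönhage [12] and Strassen [13], used for very rectangular products as in [14]. Related aggregations appear in [15]. The delivery step adapts square-root two-server private information retrieval [16], using products of codes as in [17], [18].

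**Notation.** Throughout, $q$ is prime, and rates and entropies are in $q$-ary units. We write $[a]=\{1,\dots,a\}$ and $\lambda=\lceil\log_q(1/p)\rceil$. The number of nonzero entries of $\mathbf Z$ is $|\mathbf Z|$. The matrix $\mathbf 1_e$ has a one at position $e$ and zeros elsewhere.

## II. System Model and Main Results

The sources observe $n$ i.i.d. copies of a pair $\mathbf A,\mathbf B\in\mathbb F_q^{m\times l}$. They encode separately, at rates $R_1$ and $R_2$ symbols per pair, and the receiver must output all $n$ products $\mathbf A^\intercal\mathbf B$. Let $R^\Sigma$ be the infimum of $R_1+R_2$ achievable with error probability tending to zero as $n\to\infty$. The rate per entry is
$$\rho=R^\Sigma/(ml).$$

Let $\Pi$ be a known map that permutes the $ml$ entries of a matrix and may change their signs. Put $\mathbf Z=\mathbf B-\Pi\mathbf A$. We use two source models.

- The sources are *$p$-close* if $\mathbb E|\mathbf Z|\le pml$. Nothing else is assumed about their distribution.
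- In the *uniform model*, $\mathbf A$ is uniform and $\mathbf Z$ is independent of $\mathbf A$, with i.i.d. entries. An entry is zero with probability $1-p$, and is otherwise uniform on the nonzero elements. Its entropy is $h_q(p)$.

Corollary 1 of [1] concerns the uniform model with $q=2$, $l=1$, and $\Pi$ exchanging the two halves of the vector.

### A. Distributed Computation of Tall Matrix Products

**Proposition 1. (A rate that does not grow with the number of columns.)** *Let $0<p\le1/3$, $u=\lceil p^{-1/2}\rceil$ and $m\ge u^2l^{2ul}$. For all $p$-close sources,*
$$\rho\le151\,\lambda\sqrt p .\tag{1}$$

*Proof.* We combine Propositions 2 and 3 below. The field with $q^{2\lambda}\ge u^2$ elements supports a $(3/u,3)$-splitting. Hence
$$\rho\le \frac3u+84\lambda\sqrt{3p}+\frac{2l}m\le 3\sqrt p+146\lambda\sqrt p+2p\le151\lambda\sqrt p.\qquad\blacksquare$$

We next compare this with the Slepian–Wolf sum rate $R^\Sigma_{\rm SW}$ and with [1].

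**Corollary 1.** *In the uniform model, under the conditions of Proposition 1,*
$$2h_q(p)\le\rho\le151\lambda\sqrt p,\qquad \eta=\frac{R^\Sigma_{\rm SW}}{R^\Sigma}\ge\frac1{151\lambda\sqrt p}.$$
*For the same sources, the sum rate in Proposition 5 of [1] is at least $2(1-1/l)$ per entry.*

*Proof.* We have $R^\Sigma_{\rm SW}=ml(1+h_q(p))$. The joint distribution has full support, and any two values of one factor give different products for some value of the other. Both characteristic graphs are therefore complete, so $R_1\ge H(\mathbf A|\mathbf B)$ and $R_2\ge H(\mathbf B|\mathbf A)$ by [6], [7]. Both entropies equal $mlh_q(p)$.

The rate in [1] is twice the entropy of a variable that includes every column of $\mathbf A$ added to the first column of $\mathbf B$. This variable determines the differences of the columns of $\mathbf A$, whose entropy is $m(l-1)$. $\blacksquare$

In particular, in the uniform model,
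$$\lim_{p\to0}\ \sup_{l\ge1}\ \limsup_{m\to\infty}\ \rho=0 .$$

### B. Splitting the Matrix Product

Let $\mathbb K$ be a finite extension of $\mathbb F_q$. A *probe* is an $\mathbb F_q$-linear map from matrices to $\mathbb K$. An *$(\varepsilon,r)$-splitting over $\mathbb K$* is an identity
$$\mathbf X^\intercal\mathbf Y=\beta_0(\mathbf X,\mathbf Y)+\beta_1(\mathbf X,\mathbf Y)+\beta_2(\mathbf X,\mathbf Y),\qquad \mathbf X,\mathbf Y\in\mathbb F_q^{m\times l},\tag{2}$$
with bilinear maps $\beta_i$ into $\mathbb F_q^{l\times l}$, such that the following hold for some $r_1+r_2=r$.

1. The map $\beta_0$ depends on $\mathbf Y$ only through a linear sketch $\mathcal S\mathbf Y$ of at most $\varepsilon ml$ symbols of $\mathbb F_q$.
2. For each position $e$, there are $r_1$ probes of $\mathbf X$ that determine $\beta_1(\mathbf X,\mathbf 1_e)$.
3. For each position $e$, there are $r_2$ probes of $\mathbf Y$ that determine $\beta_2(\mathbf 1_e,\mathbf Y)$.

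Taking $\beta_1=\mathbf X^\intercal\mathbf Y$ and probing a whole row gives a $(0,l)$-splitting. For tall matrices, a short sketch reduces $l$ to three.

**Proposition 2. (Three probes per entry.)** *Let $u$ be a positive integer. If $|\mathbb K|\ge u^2$ and $m\ge u^2l^{2ul}$, then there is a $(3/u,3)$-splitting over $\mathbb K$.*

*Proof.* See Appendix A. $\blacksquare$

**Proposition 3. (From splittings to source codes.)** *Let $0<p\le1/2$ and $1\le r\le1/p$. If there is an $(\varepsilon,r)$-splitting over the field with $q^{2\lambda}$ elements, then all $p$-close sources satisfy*
$$\rho\le\varepsilon+84\lambda\sqrt{rp}+\frac{2l}{m}.\tag{3}$$

*Proof.* See Appendix B. $\blacksquare$

As in [1], the encoders are quadratic. There are two differences. The quadratic part now has a positive rate per entry, because it carries the probes. The receiver also uses the syndrome of $\mathbf B$ itself, in addition to that of $\mathbf Z$, to cancel an interfering term.

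### C. Distributed Computation over Large Fields

The square root in (3) is the price of delivering the probes. Over large fields, with a small fixed error probability, this price can be avoided.

**Proposition 4. (Order-optimal codes of blocklength one.)** *Consider the uniform model with $0<p\le1/3$ and $n=1$.*

*(i) Fix $l$ and $0<\delta\le1/4$. For all sufficiently large $m$, and then all sufficiently large primes $q$, there is a code with error probability at most $\delta$ and*
$$R_1+R_2\le(8p+\delta)\,ml .$$

*(ii) If $\Pi$ is the identity and $q>32$, every code with error probability at most $1/4$ has $R_1>pml-2$ and $R_2>pml-2$.*

*Proof.* See Appendix C. $\blacksquare$

In this regime a corrupted entry costs about eight field symbols, however long its row is. The field size in (i) depends on $m$, $l$ and $\delta$. The proposition makes no claim about $\rho$, for which $q$ is fixed and $n\to\infty$.

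### D. Distributed Computation with Shorter Matrices

Kronecker powers of a special case of our identity reduce the required height.

**Proposition 5. (Trading rate for height.)** *Let $d\ge1$ and $u\ge2$ be integers, and put $r=(2u^2)^d$. If $0<p\le1/r$ and $m\ge u\,l^{2l^{1/d}}$, then all $p$-close sources satisfy*
$$\rho\le\frac{6d+3}{u}+84\lambda\sqrt{rp}.$$

**Corollary 2.** *The following hold for $p$-close sources.*

*(i) Fix $d$, and let $p$ be sufficiently small in terms of $d$. If $m\ge\lceil p^{-1/(2d+2)}\rceil\, l^{2l^{1/d}}$, then $\rho=O_d(\lambda p^{1/(2d+2)})$, uniformly in $l$.*

*(ii) Fix $\delta>0$. If $p=l^{-\delta}$ and $m\ge\exp\big((\ln l)^{2+4/\delta}\big)$, then $\rho\to0$ as $l\to\infty$.*

*Proof.* See Appendix D for both statements. $\blacksquare$

**Discussion.** For sufficiently tall matrices, symmetry of the product is not needed for unbounded gains, and the number of columns does not limit them. The heights we require are enormous and the constants are not optimized, so the results concern fundamental limits. They do not apply to square factors. Two questions remain open. For fixed $q$, the worst case over $l$ of the tall-matrix rate in the uniform model lies between order $p\log(1/p)$ and order $\sqrt p\log(1/p)$, and we have not closed this gap. We also do not know whether a height polynomial in $l$ can give a rate that vanishes with $p$ uniformly in $l$.

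## Appendix

### A. Proof of Proposition 2

We prove a rectangular version, which is used again in Appendix D. Fix positive integers $a,b,L$. Choose labels $\gamma_1,\dots,\gamma_L\in\mathbb K$ such that no value occurs more than $c$ times. Write $s\sim t$ if $\gamma_s=\gamma_t$.

**Indexing.** Let $\Omega=([a]\times[b])^L$. A point $\omega\in\Omega$ has coordinates $\omega_s=(i_s,j_s)$, and $\omega_{-s}$ denotes $\omega$ with coordinate $s$ deleted. Let $\mathbf X$ and $\mathbf Y$ have $a$ and $b$ columns, respectively, and
$$m_1=L(ab)^{L-1}$$
rows, indexed by the pairs $(s,\omega_{-s})$. Define functions on $\Omega$ by
$$x_s(\omega)=\mathbf X_{(s,\omega_{-s}),\,i_s},\qquad y_s(\omega)=\mathbf Y_{(s,\omega_{-s}),\,j_s}.$$
Thus $x_s$ does not depend on $j_s$, and $y_s$ does not depend on $i_s$. Let $\mathbf E_s(\omega)$ be the $a\times b$ matrix unit at position $(i_s,j_s)$. Then
$$\mathbf X^\intercal\mathbf Y=\sum_{\omega\in\Omega}\sum_{s=1}^Lx_sy_s\mathbf E_s .\tag{4}$$

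**The identity.** Put
$$\mathbf G=\sum_{v=1}^L\mathbf E_v,\qquad \mathbf G_s=\mathbf G-\mathbf E_s,\qquad \mathbf D_s=\sum_{v=1}^L(\gamma_v-\gamma_s)\mathbf E_v .$$
Neither $\mathbf G_s$ nor $\mathbf D_s$ depends on $\omega_s$. Moreover, $\mathbf D_s-\mathbf D_t=(\gamma_t-\gamma_s)\mathbf G$. At every point of $\Omega$ we therefore have
$$\Big(\sum_tx_t\Big)\Big(\sum_sy_s\Big)\mathbf G=\sum_{s\sim t}x_ty_s(\mathbf E_s+\mathbf G_s)+\sum_{s\not\sim t}x_ty_s\,\frac{\mathbf D_s-\mathbf D_t}{\gamma_t-\gamma_s},$$
where the sums on the right run over ordered pairs. We isolate the terms $x_sy_s\mathbf E_s$, sum over $\omega$, and use (4). This gives $\mathbf X^\intercal\mathbf Y=\beta_0+\beta_1+\beta_2$, where
$$\beta_0=\sum_\omega\Big(\sum_tx_t\Big)\Big(\sum_sy_s\Big)\mathbf G-\sum_{s\sim t,\ s\ne t}\ \sum_\omega x_ty_s\mathbf E_s ,\tag{5}$$
$$\beta_1=-\sum_\omega\sum_sy_s\bigg[\Big(\sum_{t\sim s}x_t\Big)\mathbf G_s+\Big(\sum_{t\not\sim s}\frac{x_t}{\gamma_t-\gamma_s}\Big)\mathbf D_s\bigg],\tag{6}$$
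$$\beta_2=\sum_\omega\sum_tx_t\Big(\sum_{s\not\sim t}\frac{y_s}{\gamma_t-\gamma_s}\Big)\mathbf D_t .\tag{7}$$

**The sketch.** The first term of (5) depends on $\mathbf Y$ only through the $(ab)^L$ values of $\sum_sy_s$.

In the second term, fix $s\ne t$. Neither $x_t$ nor $\mathbf E_s$ depends on $j_t$, so the inner sum depends on $\mathbf Y$ only through $\sum_{j_t}y_s$. This function depends on neither $i_s$ nor $j_t$, so it is specified by $(ab)^{L-1}$ values. There are at most $L(c-1)$ such pairs $(s,t)$.

All these values lie in $\mathbb F_q$ and are linear in $\mathbf Y$. Their number is at most $\varepsilon_1m_1b$, where
$$\varepsilon_1=\frac aL+\frac{c-1}b .\tag{8}$$

**The probes.** Take the position $e=((s,\omega_{-s}),j_s)$ of $\mathbf Y$. It occurs in (6) at the $a$ points obtained by varying $i_s$. Both $\mathbf G_s$ and $\mathbf D_s$ are constant on these points. Hence
$$\beta_1(\mathbf X,\mathbf 1_e)=-\Big(\sum_{i_s}\sum_{t\sim s}x_t\Big)\mathbf G_s-\Big(\sum_{i_s}\sum_{t\not\sim s}\frac{x_t}{\gamma_t-\gamma_s}\Big)\mathbf D_s ,\tag{9}$$
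which is determined by two probes of $\mathbf X$. Likewise, for the position $e=((t,\omega_{-t}),i_t)$ of $\mathbf X$,
$$\beta_2(\mathbf 1_e,\mathbf Y)=\Big(\sum_{j_t}\sum_{s\not\sim t}\frac{y_s}{\gamma_t-\gamma_s}\Big)\mathbf D_t ,$$
which is determined by one probe of $\mathbf Y$.

The maps (5)–(7) have entries in $\mathbb K$. Apply to every entry an $\mathbb F_q$-linear map $\mathbb K\to\mathbb F_q$ that fixes $\mathbb F_q$. The identity and the three dependence properties are preserved, and the entries now lie in $\mathbb F_q$.

**Parameters.** Take $a=b=l$ and $L=ul$. Use $u^2$ distinct labels, each at most $c=\lceil l/u\rceil$ times. Then $\varepsilon_1\le2/u$ and $m_1=ul^{2ul-1}\le m/u$.

Cut the $m$ rows into groups of $m_1$ and add the identities of the groups. Each position belongs to at most one group, so three probes still suffice. Fewer than $m/u$ rows remain. Add their contribution to $\beta_0$, and include those rows of $\mathbf Y$ in the sketch. The sketch then has at most $3ml/u$ symbols. $\blacksquare$

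### B. Proof of Proposition 3

Write $\bar{\mathbf A}=\Pi\mathbf A$, so that $\mathbf B=\bar{\mathbf A}+\mathbf Z$. The first lemma reduces the problem to learning probes at the corrupted positions.

**Lemma 1.** *Given an $(\varepsilon,r)$-splitting, there are probes $\alpha_{e,1},\dots,\alpha_{e,r}$ for each position $e$, and two messages of total length at most $\varepsilon ml+2l^2$, with the following property. The product $\mathbf A^\intercal\mathbf B$ is determined by the messages, by $\mathbf Z$, and by the values $\alpha_{e,\nu}(\bar{\mathbf A})$ for $e\in\operatorname{supp}\mathbf Z$ and $\nu\in[r]$.*

*Proof.* Put $\bar\beta_i(\mathbf X,\mathbf Y)=\beta_i(\Pi^{-1}\mathbf X,\mathbf Y)$. Since $\Pi^{-1}\mathbf 1_e=\pm\mathbf 1_{e'}$ for some $e'$, these maps have the three properties of a splitting. Let $\alpha_{e,\nu}$ list their probes. By bilinearity,
$$\mathbf A^\intercal\mathbf B=\bar\beta_1(\bar{\mathbf A},\bar{\mathbf A})+(\bar\beta_0+\bar\beta_2)(\mathbf B,\mathbf B)-\bar\beta_0(\mathbf Z,\mathbf B)+\bar\beta_1(\bar{\mathbf A},\mathbf Z)-\bar\beta_2(\mathbf Z,\mathbf B).$$

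Source 1 sends the first term. Source 2 sends the second term and $\mathcal S\mathbf B$. The third term is determined by $\mathbf Z$ and $\mathcal S\mathbf B$. The last two terms together equal
$$\sum_{e\in\operatorname{supp}\mathbf Z}z_e\big[\bar\beta_1(\bar{\mathbf A},\mathbf 1_e)-\bar\beta_2(\mathbf 1_e,\mathbf B)\big].$$
This sum is determined by the stated values, because $\alpha_{e,\nu}(\mathbf B)=\alpha_{e,\nu}(\bar{\mathbf A})+\alpha_{e,\nu}(\mathbf Z)$. $\blacksquare$

Let $w=q^\lambda\ge1/p$ and $\mathbb K=\mathbb F_{w^2}$. We use the following theorem of Garcia and Stichtenoth [19]. For every $i\ge1$, there is a function field over $\mathbb K$ of genus $g\le w^i$ with at least $(w-1)w^i+1$ rational places.

**Lemma 2.** *Let $N=(w-1)w^i$, and let $\kappa\ge k\ge w^i$ be integers. There are a linear map $\sigma$ on $\mathbb K^N$ with at most $\kappa+5k+1$ outputs in $\mathbb K$, and a bilinear map $\mu$ on $\mathbb K^N\times\mathbb K^N$ with at most $\lceil N/\kappa\rceil(3k+1)$ outputs in $\mathbb K$, such that:*

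*(a) $\sigma$ is injective on the vectors of weight at most $k$;*

*(b) $\mu(v,y)$ depends on $y$ only through $\sigma(y)$;*

*(c) if $|z|\le k$, then $z$ and $\mu(v,z)$ determine $v_e$ for every $e\in\operatorname{supp}z$.*

*Proof.* Identify the coordinates with $N$ rational places, and let $P$ be one further rational place. For an integer $j\geq 0$, let $C_j\subseteq\mathbb K^N$ consist of the evaluations of the Riemann–Roch space of $(j+2g)P$. Then $\dim C_j\le j+2g+1$. By the Riemann–Roch theorem, $C_j$ takes arbitrary prescribed values on any set of at most $j$ coordinates. Coordinatewise products of words of $C_k$ and $C_\kappa$ lie in $C=C_{k+\kappa+2g}$.

Let $\sigma(y)$ list the inner products of $y$ with a basis of $C$. Since $g\le k$, there are at most $\kappa+5k+1$ of them. The code $C$ takes arbitrary values on any $2k$ coordinates, so $\sigma$ does not vanish on a nonzero vector of weight at most $2k$. This proves (a).

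Partition the coordinates into $\lceil N/\kappa\rceil$ sets $I$ of size at most $\kappa$. For each $I$, choose a linear map $v\mapsto f_I(v)\in C_\kappa$ such that $f_I(v)$ agrees with $v$ on $I$. Let $\mu(v,y)$ list the values
$$\sum_{e=1}^N\psi_e\,f_I(v)_e\,y_e\tag{10}$$
for every $I$ and every $\psi$ in a basis of $C_k$. Their number is as claimed. The coordinatewise product of $\psi$ and $f_I(v)$ lies in $C$, which proves (b).

For (c), let $e\in I\cap\operatorname{supp}z$. Choose $\psi\in C_k$ equal to one at $e$ and zero on the rest of $\operatorname{supp}z$. With $y=z$, the sum (10) is a known linear combination of the outputs of $\mu(v,z)$. It equals $v_ez_e$, and $z_e$ is known and nonzero. $\blacksquare$

**Encoding.** For large $n$, let $N$ be the largest number of the form $(w-1)w^i$ that is at most $\sqrt n$. Then $N>\sqrt n/w$. Set
$$k=\lceil2pN\rceil,\qquad\kappa=\lceil2\sqrt{rp}\,N\rceil .$$
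We have $\kappa\ge k$. Also $k\ge w^i$, because $2p(w-1)\ge2-2p\ge1$.

List the $nml$ positions one source pair after another, and cut the list into chunks of length $N$. Pad the last chunk with zero entries and zero probes.

Fix a chunk. Let $y$ and $y'$ be the entries of the sequences $\bar{\mathbf A}^n$ and $\mathbf B^n$ in it. For $\nu\in[r]$, let $v_\nu$ list the probes $\alpha_{e,\nu}(\bar{\mathbf A})$ at the positions $e$ of the chunk, each evaluated on the matrix to which $e$ belongs. Define $v'_\nu$ in the same way from $\mathbf B$.

Source 1 sends $\sigma(y)$ and all $\mu(v_\nu,y)$. Source 2 sends $\sigma(y')$ and all $\mu(v'_\nu,y')$. They do this for every chunk, and they send the messages of Lemma 1 for every source pair.

**Decoding.** Suppose that $z=y'-y$ has weight at most $k$ in every chunk. By (a), the receiver recovers all of $\mathbf Z^n$. It then knows $v'_\nu-v_\nu$, since the probes are linear. By (b), it can compute $\mu(v_\nu'-v_\nu,y')$ from $\sigma(y')$. It therefore obtains
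$$\mu(v'_\nu,y')-\mu(v_\nu,y)-\mu(v'_\nu-v_\nu,y')=\mu(v_\nu,z).$$
By (c), this gives every probe at every corrupted position. Lemma 1 now gives all $n$ products.

**Error probability.** A chunk meets at most $N/(ml)+2$ source pairs. Their weights $|\mathbf Z|$ are i.i.d., lie in $[0,ml]$, and have mean at most $pml$. By Hoeffding's inequality, for large $N$ the chunk has weight above $k$ with probability at most $e^{-c'N}$, where $c'=c'(p,m,l)>0$. There are at most $nml$ chunks and $N>\sqrt n/w$, so the error probability tends to zero.

**Rate.** For the chunks, the number of symbols of $\mathbb K$ that each source sends per position is asymptotically at most
$$2\sqrt{rp}+10p+r\Big(\frac1{2\sqrt{rp}}+1\Big)6p\le21\sqrt{rp},$$
where we used $p\le rp\le\sqrt{rp}$. The padding is negligible. There are two sources, and a symbol of $\mathbb K$ costs $2\lambda$ symbols of $\mathbb F_q$. Adding the messages of Lemma 1 gives (3). $\blacksquare$

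### C. Proof of Proposition 4

**(i)** Put
$$u=\lceil12/\delta\rceil,\qquad k=\lceil(p+\delta/32)ml\rceil,\qquad W=\lceil2ml/\delta\rceil .$$
Take $m\ge u^2l^{2ul}$ and $q\ge\max\{u^2,W\}$. Proposition 2 gives a $(\delta/4,3)$-splitting over $\mathbb F_q$. Let $\alpha_{e,\nu}$ be the probes of Lemma 1.

Represent $\mathbb F_q$ by $\{0,\dots,q-1\}$. Let $\tau(x)\in\{0,\dots,W-1\}$ be the remainder of $x$ modulo $W$, viewed again as a field element. Let $\mathbf V$ be a $k\times ml$ Vandermonde matrix with distinct nodes. We regard $m\times l$ matrices as vectors when applying $\mathbf V$.

**Encoding.** For a matrix $\mathbf X$ with entries $x_e$, put $c_\nu(\mathbf X)=(\tau(x_e)\,\alpha_{e,\nu}(\mathbf X))_e$. Each source sends
$$(\tau(x_e))_e,\qquad \mathbf V\mathbf X,\qquad \mathbf Vc_\nu(\mathbf X)\quad(\nu=1,2,3),$$
where $\mathbf X=\bar{\mathbf A}$ for Source 1 and $\mathbf X=\mathbf B$ for Source 2. They also send the messages of Lemma 1. The total length is at most
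$$2ml\log_qW+8k+\frac\delta4ml+2l^2 .$$
This is at most $(8p+\delta)ml$ once $m$, and then $q$, are large enough.

**Decoding.** Let $\mathcal E=\operatorname{supp}\mathbf Z$. By Chebyshev's inequality, $|\mathcal E|\le k$ except with probability $\delta/2$ when $m$ is large. For $e\in\mathcal E$, the entry $b_e$ is uniform on the elements other than $\bar a_e$. Hence $\tau(b_e)=\tau(\bar a_e)$ with probability at most $(\lceil q/W\rceil-1)/(q-1)\le1/W$. By a union bound, there is no such collision except with probability $\delta/2$.

Outside these two events, the receiver reads $\mathcal E$ from the remainders. Any set of at most $k$ columns of $\mathbf V$ is independent, so it recovers $\mathbf Z$ from $\mathbf V\mathbf Z$. It can then compute the image under $\mathbf V$ of
$$c_\nu(\mathbf B)-c_\nu(\bar{\mathbf A})-\big(\tau(b_e)\,\alpha_{e,\nu}(\mathbf Z)\big)_e=\big((\tau(b_e)-\tau(\bar a_e))\,\alpha_{e,\nu}(\bar{\mathbf A})\big)_e .$$
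This vector is supported on $\mathcal E$, so the receiver recovers it as well. Division by the known nonzero factors gives the probes on $\mathcal E$, and Lemma 1 applies.

**(ii)** We may generate $\mathbf B$ from $\mathbf A$ by resampling each entry uniformly and independently with probability $p'=pq/(q-1)\in[p,1)$. Condition on the resampled set $\mathcal F$ and on the entries outside it. The restrictions $x,y$ of $\mathbf A,\mathbf B$ to $\mathcal F$ are independent and uniform. The trace of $\mathbf A^\intercal\mathbf B$ equals $\langle x,y\rangle$ plus a constant.

Give $y$ to the receiver, and let $M$ be the message of Source 1. Let $x'$ be a conditionally independent copy of $x$ given $M$, independent of $y$. By the Cauchy–Schwarz inequality, the probability $P_c$ of guessing $\langle x,y\rangle$ from $(M,y)$ satisfies
$$P_c^2\le\mathbb P(\langle x-x',y\rangle=0)\le\frac1q+\mathbb P(x=x')\le\frac1q+q^{R_1-|\mathcal F|}.$$
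Thus $P_c\le\sqrt{2/q}<1/4$ whenever $|\mathcal F|\ge R_1+1$.

The binomial variable $|\mathcal F|$ is at least $\lfloor p'ml\rfloor>pml-1$ with probability at least $1/2$. If $R_1\le pml-2$, the error probability is therefore at least $3/8$, a contradiction. The argument for $R_2$ is symmetric. $\blacksquare$

### D. Proofs of Proposition 5 and Corollary 2

We construct a $((6d+1)/u,\,r)$-splitting whose probes take values in $\mathbb F_q$. Proposition 5 then follows from Proposition 3, because $m\ge ul$.

Let $b=\lfloor l^{1/d}\rfloor$. If $b<u^2$, then $l<(b+1)^d\le r$, and probing whole rows suffices. Assume that $b\ge u^2$, and put
$$a=\lceil b/u^2\rceil\le2b/u^2,\qquad L=ua\le 2b/u\le b .$$

Apply Appendix A with all labels equal. Then $\beta_2=0$, the second probe in (9) disappears, and (8) gives $\varepsilon_1\le3/u$. Let $T$ be the kernel of the sketch. For all $\mathbf X$ and all $\mathbf Y\in T$, we obtain
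$$\mathbf X^\intercal\mathbf Y=\sum_ey_e\,\alpha_e(\mathbf X)\,\boldsymbol\Gamma_e ,\tag{11}$$
with linear forms $\alpha_e$ and fixed matrices $\boldsymbol\Gamma_e$ over $\mathbb F_q$. The height is $m_1=L(ab)^{L-1}\le b^{2b}$.

Take Kronecker products of $d$ copies of (11) and extend bilinearly. An identity of the same form then holds for all $\mathbf X$ of size $m_1^d\times a^d$ and all $\mathbf Y\in T^{\otimes d}$, of size $m_1^d\times b^d$. Call its right side $\beta_1$. The difference $\beta_0=\mathbf X^\intercal\mathbf Y-\beta_1$ depends on $\mathbf Y$ only through its class modulo $T^{\otimes d}$. The relative codimension of $T^{\otimes d}$ is at most $3d/u$, and the height satisfies $m_1^d\le l^{2b}\le m/u$.

Cut the $l$ columns of $\mathbf X$ into groups of $a^d$, and those of $\mathbf Y$ into groups of $b^d$, padding with zero columns.

- Since $l\le(2b)^d$ and $a\ge b/u^2$, there are at most $r$ groups of $\mathbf X$. An entry of $\mathbf Y$ needs one probe for each group.
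- The sketch of a group of $\mathbf Y$ serves all groups of $\mathbf X$. Since $b^d\le l$, padding at most doubles the number of columns of $\mathbf Y$.

Finally, cut the rows into groups of $m_1^d$, and treat the remaining rows as in Appendix A. The sketch has at most $(6d+1)ml/u$ symbols. This proves Proposition 5.

For Corollary 2(i), take $u=\lceil p^{-1/(2d+2)}\rceil$. Then $rp\le8^dp^{1/(d+1)}$, which is at most one for small $p$, and the bound follows.

For Corollary 2(ii), take $u=\lceil\ln l\rceil$ and $d=\lfloor\delta\ln l/(4\ln\ln l)\rfloor$. As $l\to\infty$,
$$\frac du\to0,\qquad r=l^{\delta/2+o(1)},\qquad l^{1/d}=(\ln l)^{4/\delta+o(1)} .$$
The hypotheses of Proposition 5 hold for large $l$. Both terms of its bound tend to zero, since $\lambda=O(\log l)$. $\blacksquare$
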